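# Sharp Conditions and Tight Rates for the Implicit Bias of Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of the key-query matrix of a self-attention layer with a fixed linear decoder. Vasudeva, Deora and Thrampoulidis (2024) showed that normalized gradient descent (NGD) approaches the max-margin direction at rate $\widetilde O(t^{-1/2})$. They assume nearly orthogonal tokens, equal scores for the non-optimal tokens, a small initialization and a small step.

For data whose tokens can be ranked by score, we replace these assumptions with one geometric inequality, $\theta<1$, whose threshold is exact. Under it, NGD converges from every initialization, with every step-size and every heavy-ball momentum. The rate is $O(1/t)$, or $\Theta(\log t/t)$ when the max-margin problem is degenerate. Nesterov momentum improves these rates to $O(1/t^2)$ and $O(\log t/t^2)$, again globally. For equal non-optimal scores we also give explicit constants, and show that the critical token coherence is of order $n^{-1/2}$, whatever the context length.

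## 1 Introduction

A self-attention layer learns which tokens of a sequence to select. With a linear decoder, many key-query matrices $W$ drive the training loss to its infimum as their norm grows, and the optimizer chooses among them. Tarzanagh et al. (2023a,b) identified the natural candidate: the matrix $W_{\rm mm}$ of least norm that separates the best token of each sequence from the others. They also showed that gradient descent (GD) can be captured by other directions.

Vasudeva, Deora and Thrampoulidis (2024), henceforth VDT, proved global convergence with a rate. For $n$ sequences of length $T$, their Theorem 1 states that NGD satisfies $\|\overline W_t-\overline W_{\rm mm}\|=O(\log t/\sqrt t)$. It requires token coherence $O(1/(nT))$, equal scores for the non-optimal tokens of each sequence, and bounds on the initialization and the step-size. Three questions remain.

- **Q1:** *Which property of the data decides global convergence?*
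- **Q2:** *What is the true rate of NGD?*
- **Q3:** *Does momentum accelerate convergence, as it does for linear classifiers?* VDT leave this as an open problem.

**Contributions.** For Q1, we introduce a number $\theta$ that measures how far the max-margin solution for a subset of tokens can suppress a better token left out of that subset. If $\theta<1$, convergence is global (Theorem 1). If $\theta>1$, it fails on a sub-dataset (Theorem 3).

For Q2, Theorem 1 gives the rates $1/t$ and $\log t/t$, with matching lower bounds. Theorem 2 gives a $t^{-1/2}$ bound with explicit constants, and Proposition 1 shows that this exponent is optimal for bounds that are uniform over datasets.

For Q3, Theorem 4 proves global convergence at rate $\widetilde O(t^{-2})$.

## 2 Preliminaries

Matrix norms and inner products are Frobenius. We write $\overline W=W/\|W\|$, with $\overline 0=0$.

Sequence $i\in[n]$ has a label $y_i\in\{\pm1\}$ and tokens $x_{i1},\dots,x_{iT}\in\mathbb R^d$, where $T\ge2$. Its logits are $h_{i\tau}(W)=x_{i\tau}^\top Wx_{i1}$, and $\varphi_i(W)$ is their softmax. The decoder $u_*$ assigns the *scores* $\gamma_{i\tau}=y_iu_*^\top x_{i\tau}$. As in VDT, the token $\mathrm{opt}_i$ of highest score is unique. The training loss is
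$$\widehat L(W)=\frac1n\sum_{i}\ell_i\big(\gamma_i^\top\varphi_i(W)\big),\qquad \ell_i\in C^1,\quad \ell_i'<0 .$$
VDT take $\ell_i(z)=\exp(-z)$. Put $B=\max\|x_{i\tau}\|$ and $R=2B^2$.

A *pair* is a triple $e=(i,a,b)$ with $\gamma_{ia}>\gamma_{ib}$. Let $\mathcal E$ be the set of pairs, $N=|\mathcal E|$, and $Z_e=(x_{ia}-x_{ib})x_{i1}^\top$, so that $\|Z_e\|\le R$. Differentiating the softmax gives
$$-\nabla\widehat L=\sum_{e\in\mathcal E}w_eZ_e,\qquad w_e=\tfrac1n\,|\ell_i'(\gamma_i^\top\varphi_i)|\,(\gamma_{ia}-\gamma_{ib})\,\varphi_{ia}\varphi_{ib}.\tag{1}$$
Let $\Gamma$ be the ratio of the largest to the smallest value of $|\ell_i'(z)|(\gamma_{ia}-\gamma_{ib})$, over all pairs and all $z\in[\min_\tau\gamma_{i\tau},\max_\tau\gamma_{i\tau}]$.

For $\mathcal P\subseteq\mathcal E$ define
$$W_{\mathcal P}=\arg\min\{\|W\|:\ \langle Z_e,W\rangle\ge1\ \text{ for all }e\in\mathcal P\}.\tag{W-SVM}$$
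Then $W_{\rm mm}=W_{\mathcal E_{\rm opt}}$, where $\mathcal E_{\rm opt}$ consists of the pairs $(i,\mathrm{opt}_i,b)$. We set
$$\Lambda=\|W_{\rm mm}\|,\qquad \operatorname{err}(W)=\|\overline W-\overline W_{\rm mm}\|.$$

Let $\mathcal A\subseteq\mathcal E_{\rm opt}$ be the constraints that are tight at $W_{\rm mm}$. Put $\chi=0$ if $W_{\rm mm}=\sum_{e\in\mathcal A}\lambda_eZ_e$ for some strictly positive $\lambda_e$. Otherwise the problem is *degenerate* and $\chi=1$.

## 3 Training Dynamics of $W$

We consider NGD with step lengths $\eta_t\in(0,\eta]$ and momentum $\beta\in[0,1)$:
$$W_{t+1}=W_t+\beta(W_t-W_{t-1})-\eta_t\frac{\nabla\widehat L(W_t)}{\|\nabla\widehat L(W_t)\|},\qquad W_{-1}=W_0.\tag{2}$$
The update of VDT has $\beta=0$ and $\eta_t=\eta$. Write $H_t=(1-\beta)^{-1}\sum_{k<t}\eta_k$.

### 3.1 Setup

We say that the data have *equal scores* if the non-optimal tokens of each sequence share one score. This is Assumption 2 of VDT, and we impose it only where stated.

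**Assumption 1 (Ranking).** Some $W$ satisfies $\langle Z_e,W\rangle>0$ for all $e\in\mathcal E$.

With equal scores this is the standing feasibility assumption of VDT. For arbitrary scores it holds whenever some $v$ has $y_iv^\top x_{i1}>0$ for all $i$: take $W=u_*v^\top$. Linearly independent queries therefore suffice.

A *level vector* $l$ picks one score $l_i\in\{\gamma_{i1},\dots,\gamma_{iT}\}$ from each sequence. It determines the pairs leading down and up from those scores:
$$\mathcal E^{\downarrow}(l)=\{(i,a,b)\in\mathcal E:\gamma_{ia}=l_i\},\qquad \mathcal E^{\uparrow}(l)=\{(i,a,b)\in\mathcal E:\gamma_{ib}=l_i\}.$$

**Assumption 2 (Held-out margin).** We have $\theta<1$, where
$$\theta=\max\big\{-\langle Z_e,W_{\mathcal P}\rangle:\ l\text{ a level vector},\ \mathcal P\subseteq\mathcal E^{\downarrow}(l),\ e\in\mathcal E^{\uparrow}(l)\big\}.$$

In words: select a token in each sequence, and separate it from some worse tokens with margin $1$ and least norm. Every better token must then trail the selected one by less than $1$. Taking $\mathcal P=\emptyset$ shows that $\theta\ge0$. For example, orthonormal tokens with distinct scores have $\theta=(T-2)/(T-1)$.

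For equal scores there is a simple sufficient condition. Write $Z_{i\tau}$ for the matrix of the pair $(i,\mathrm{opt}_i,\tau)$, and set
$$D_i=\min_{\tau,\tau'}\langle Z_{i\tau},Z_{i\tau'}\rangle,\qquad K_{ij}=\max_{\tau,\tau'}\big(-\langle Z_{i\tau},Z_{j\tau'}\rangle\big)_+,\qquad \delta=\max_j\sum_{i\ne j}\frac{K_{ij}}{D_i},$$
with $\delta=\infty$ if some $D_i\le0$.

**Lemma 1.** Suppose the scores are equal.

(a) If $\delta<1/2$, then Assumptions 1 and 2 hold, and $\theta\le\delta/(1-\delta)$.

(b) Let $B_0>0$ be the smallest token norm. Suppose the data have *coherence* $\mu$, meaning $|\langle x_{i\tau},x_{j\tau'}\rangle|\le\mu B_0^2$ whenever $(i,\tau)\ne(j,\tau')$. If $\mu\le1/(5\sqrt n)$, then $\delta\le2/5$.

(c) Suppose the same inner-product bounds hold, except that two optimal tokens need only have inner product at least $-\mu B_0^2$. Let $\rho$ be the largest ratio between the norms of two optimal tokens. If $\mu\le1/(10n\rho)$, then $\delta\le2/5$.

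### 3.2 Main Results

**Theorem 1 (Global rate).** Under Assumptions 1 and 2 there is a constant $C$, depending only on the data and the losses, such that every run of (2) satisfies, for all $t\ge1$,
$$\operatorname{err}(W_t)\le C\,\frac{1+\|W_0\|+\eta(1-\beta)^{-2}+\chi\log(1+H_t)}{H_t}.$$
If $\chi=1$ and $H_t\to\infty$, then also $\operatorname{err}(W_t)=\Omega(\log H_t/H_t)$.

With a constant step, the error is $O(1/t)$ when $\chi=0$ and $\Theta(\log t/t)$ when $\chi=1$. The rate $1/t$ cannot be improved when $W_0\notin\operatorname{span}(Z_e)$, because the component outside the span never moves and $\|W_t\|=O(t)$. Measured by correlation, the bound $1-O(\log^2t/t)$ of VDT becomes $1-O(\log^2t/t^2)$.

The constant $C$ comes partly from a compactness argument. When $\delta<1/2$ we also have a fully explicit bound.

**Theorem 2 (Explicit rate).** Suppose the scores are equal and $\delta<1/2$. Put $A=\max_iD_i\sum_jD_j^{-1}$ and
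$$M_*=\frac1{1-2\delta}\Big(5R(\|W_0\|+\eta)+\log\frac{2NT^3\Gamma A}{1-2\delta}\Big).$$
For $\beta=0$, any constant step $\eta>0$, any $W_0$ and all $t\ge1$,
$$\operatorname{err}(W_t)\le6\Lambda\sqrt{\frac{RM_*}{\eta t}}+\frac{2\Lambda R\|W_0\|}{\eta t}.$$

We next show that the threshold in Assumption 2 is exact. A *masked version* of the data restricts each softmax to a nonempty subset of its tokens and keeps the queries. Sequences left without a pair have constant loss and are ignored, and at least one pair must remain. Each masked version has its own $W_{\rm mm}$.

**Theorem 3 (Exact threshold).** Suppose Assumption 1 holds and that only the lowest score of a sequence may be repeated. Fix a constant step $\eta$ and a momentum $\beta$.

(a) If $\theta<1$, then $\operatorname{err}(W_t)\to0$ on every masked version and from every $W_0$.

(b) If $\theta>1$, this fails on some masked version for a nonempty open set of $W_0$.

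(c) If $\theta>1$ and the scores are equal, then for any prescribed $W_0$, such as $0$, it fails on some masked version after one loss $\ell_j$ is multiplied by a positive constant.

The condition on repetitions covers both equal scores and distinct scores.

### 3.3 Remarks

**Comparison with VDT.** Near-orthogonality enters their proof through the lemma that bounds the softmax scores from below. The estimates used there give $K_{ij}\le D_j/(n\Upsilon T)$, where $\Upsilon\ge1$ is their conditioning parameter. Since $K$ is symmetric, they imply $\delta\le(n-1)/(n\Upsilon T)<1/2$, so Theorems 1 and 2 apply.

In their Example 1 with comparable token norms, the hypothesis of Lemma 1(c) holds with $\mu=O(\sqrt{\log(nT)/d})$ with high probability. Their requirement $d=\widetilde\Omega(n^2T^2)$ therefore drops to $d=\Omega(n^2\log(nT))$.

**Lower bounds.** Neither the exponent in Theorem 2 nor the order $n^{-1/2}$ in Lemma 1(b) can be improved.

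**Proposition 1.** Use the exponential loss and $W_0=0$.

(a) For every $\eta,t$ with $\eta t\ge1$ there is a dataset with equal scores, $n=1$, $T=3$, $B=\Lambda=A=1$, $\delta=0$, $\Gamma\le3$ and $\chi=1$, on which NGD with step $\eta$ and $\beta=0$ has $\operatorname{err}(W_t)\ge1/(6\sqrt{\eta t})$.

(b) For every $n\ge101$ there is a dataset with $T=2$ and coherence $3/\sqrt{n-1}$, satisfying Assumption 1, on which every run of (2) has $\varphi_{n,\mathrm{opt}_n}(W_t)\le1/2$ for all $t$.

**Polyak step-size.** Each pair contains a non-optimal token, so (1) gives
$$\|\nabla\widehat L\|\le C\sum_i(1-\varphi_{i,\mathrm{opt}_i})\le C'(\widehat L-\inf\widehat L).$$
The Polyak step length $(\widehat L-\inf\widehat L)/(2\|\nabla\widehat L\|)$ is thus bounded below. If it is capped at any $\eta$, then $H_t=\Theta(t)$ and Theorem 1 applies at all times. The Polyak result of VDT covers only the period before the softmax saturates.

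### 3.4 Proof Sketch of Theorem 1

Large steps need not decrease the loss, so we make no use of descent. We rescale space and time by the length of the path. The initialization, the step-size and the momentum all vanish in this limit. What remains is a path from the origin that moves only along the pairs with exponentially dominant weight in (1).

Along this path, let $r$ be the smallest logit gap between a leading token and a token of a different score. Let $\psi$ be the smallest gap between a leading token and a *better* token. The key fact is that $\psi-\theta r$ cannot increase while the leading scores stay fixed. When $\theta<1$, a better token that is tied for the lead therefore never falls behind. All tokens are tied at the origin, so the optimal tokens lead throughout, and the path is the ray through $W_{\rm mm}$.

Near this ray only the pairs in $\mathcal A$ matter. Hoffman's bound controls the directions spanned by the non-degenerate pairs, and a perceptron-type argument shows that the remaining directions grow logarithmically.

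## 4 Training Dynamics with Nesterov Momentum

### 4.1 Setup

Let $\Sigma=\sum_ew_e$ and $g=-\nabla\widehat L/\Sigma$. The normalizer $\Sigma$ is available from a forward pass, and is within constant factors of $\|\nabla\widehat L\|$ under Assumption 1. It plays the role that the loss plays in normalized methods for linear classifiers. With $W_{-1}=W_0$, consider
$$\widehat W_t=W_t+\frac{t-1}{t+\alpha}(W_t-W_{t-1}),\qquad W_{t+1}=\widehat W_t+\eta\,g(\widehat W_t).\tag{3}$$

### 4.2 Main Result

**Theorem 4 (Accelerated rate).** Suppose Assumptions 1 and 2 hold and each $\ell_i'$ is locally Lipschitz. There is an $\alpha_0$, depending only on the data, such that for all $\alpha>\alpha_0$, all $0<\eta\le R^{-2}$ and all $W_0$, the iterates (3) satisfy
$$\operatorname{err}(W_t)=O\Big(\frac{1+\chi\log t}{t^2}\Big).$$

The implied constant may depend on the data, the losses, $\alpha$, $\eta$ and $W_0$. No warm-up or restart is needed. The correlation with $W_{\rm mm}$ is $1-\widetilde O(t^{-4})$.

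## 5 Related Work

**Implicit bias of linear models.** Soudry et al. (2018) proved max-margin convergence of GD and identified the role of degenerate support vectors. Nacson et al. (2019) and Ji and Telgarsky (2021) obtained polynomial rates by normalization. Wu et al. (2023) treated arbitrary step-sizes by bounding the component orthogonal to the max-margin direction, as we also do. Ji et al. (2021) obtained a margin gap of $\widetilde O(t^{-2})$ with momentum. Wang et al. (2024) reached an exponential rate with a warm-up followed by rescaling, for non-degenerate data spanned by its support vectors. All of these concern convex losses.

**Transformers theory.** The closest work is VDT. Tarzanagh et al. (2023a,b) introduced locally optimal directions, proved local convergence to them, and linked their absence to optimal tokens being support indices. Assumption 2 is a quantitative relative of that idea, and the trap in Theorem 3 is such a direction. Sheen et al. (2024) study gradient flow on separate key and query matrices, and Julistiono et al. (2024) study mirror descent. Huang et al. (2024) prove an $O(\log^2t/t)$ alignment rate for NGD in next-token prediction.

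For $n=1$ the model is a softmax bandit policy with linear features. There, Assumption 1 is the order-preservation condition of Mei et al. (2023), and Lin et al. (2025) give sufficient feature conditions for convergence of the policy.

**Techniques.** Our rescaling argument is the fluid-limit method of queueing theory (Dai, 1995). The auxiliary sequence for heavy-ball momentum is standard (Ghadimi et al., 2015). Lemma 5 adapts the perceptron argument of Novikoff (1962). Appendix B uses the usual potential for Nesterov's method (Tseng, 2008; Su et al., 2016), with gradient errors as in Schmidt et al. (2011) and a comparator of logarithmic norm as in Ji and Telgarsky (2019).

## 6 Conclusion and Future Work

One number, $\theta$, governs global convergence to the max-margin token separator. When $\theta<1$, NGD converges at rate $\widetilde O(1/t)$ and its Nesterov version at rate $\widetilde O(1/t^2)$.

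Our results leave the boundary $\theta=1$ open. The necessity statement concerns the family of masked versions, so a particular run on the full dataset may still converge when $\theta>1$. The constants $C$ and $\alpha_0$ are not explicit, and we have not treated a trainable decoder.

# Appendix

## A Training with NGD

### A.1 Preliminaries

In Appendix A, $C$ denotes a constant that depends only on the data and the losses and may change from line to line.

Put $p_e=w_e/\Sigma$, so that $g=\sum_ep_eZ_e$. By Assumption 1 there is a $\nu>0$ such that every convex combination of the $Z_e$ has norm in $[\nu,R]$.

A token *leads* if its logit is maximal in its sequence. Define the *cost* of a pair $e=(i,a,b)$ and the least cost by
$$c_e(W)=2\max_\tau h_{i\tau}(W)-h_{ia}(W)-h_{ib}(W),\qquad r(W)=\min_ec_e(W).$$
Both are positively homogeneous and $2R$-Lipschitz, and $c_e(W)\ge|\langle Z_e,W\rangle|$. Since $T^{-2}\exp(-c_e)\le\varphi_{ia}\varphi_{ib}\le\exp(-c_e)$, equation (1) gives
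$$|\log p_e(W)+c_e(W)-r(W)|\le L_0:=\log(NT^2\Gamma).\tag{4}$$
We often use the entropy bound $\sum_ep_e\log(1/p_e)\le\log N$.

By the KKT conditions, $W_{\mathcal P}$ is a nonnegative combination of its tight $Z_e$, with coefficients summing to $\|W_{\mathcal P}\|^2$. Hence $G:=W_{\rm mm}/\Lambda^2$ is a convex combination of $\{Z_e\}_{e\in\mathcal A}$. With $m(W)=\min_{e\in\mathcal E_{\rm opt}}\langle Z_e,W\rangle$, we get
$$m(W)\le\langle G,W\rangle,\qquad \langle Z_e-G,G\rangle\ge0\quad(e\in\mathcal E_{\rm opt}).\tag{5}$$
The second inequality is an equality exactly on $\mathcal A$. Finally, for every $S>0$,
$$\operatorname{err}(W)\le2\Lambda\|W-SG\|/S.\tag{6}$$

**Definition.** For $Q\ge1$, a *$Q$-run* is a finite or infinite sequence
$$V_{k+1}=V_k+s_k\sum_ep_{k,e}Z_e$$
with $\|V_0\|\le Q$ and $0<s_k\le Q$, in which each $p_k$ is a probability vector satisfying
$$|\log p_{k,e}+c_e(V_k)-r(V_k)|\le Q\quad\text{for all }e.$$
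We write $S_t=\sum_{k<t}s_k$.

### A.2 Key Lemmas

Assumptions 1 and 2 are in force in this subsection.

**Lemma 2 (The limit path).** Let $\lambda_e:[0,1]\to[0,1]$ be nondecreasing with $\sum_e\lambda_e(s)=s$, and put $V(s)=\sum_e\lambda_e(s)Z_e$. Suppose $\lambda_e$ is locally constant wherever $c_e(V(s))>r(V(s))$. Then $V(s)=sG$.

*Proof.* The $\lambda_e$ are 1-Lipschitz. Write $c_e(s)$ and $r(s)$ for the values at $V(s)$. Let $l_i(s)$ be the highest score of a leading token in sequence $i$ at $V(s)$. It is upper semicontinuous.

Consider the finite family of Lipschitz functions consisting of $0$, the $\lambda_e$, the $\pm\langle Z_e,V\rangle$, and the minima of $c_e$ over nonempty sets of pairs. Call $s$ *regular* if all of them are differentiable at $s$, and any two that agree at $s$ have the same derivative there. Almost every $s$ is regular.

Call $e$ *active* if $c_e(s)=r(s)$. At a regular time, $\dot V$ is a convex combination of the active $Z_e$, so $\dot V\ne0$.

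*Step 1: regular times.* If $r(s)=0$, every active pair has $\langle Z_e,V\rangle=0$ and hence $\langle Z_e,\dot V\rangle=0$. This forces $\dot V=0$, which is impossible. So $r(s)>0$, and all leading tokens of sequence $i$ have score $l_i(s)$.

Any pair in sequence $i$ contains a token whose score differs from $l_i(s)$, and that token trails the lead by at least $r$. If the pair is active, its other token must therefore lead. The active pairs thus split into two sets:

- $\mathcal P\subseteq\mathcal E^{\downarrow}(l(s))$, on which $\langle Z_e,V\rangle=r$ and $\langle Z_e,\dot V\rangle=\dot r$;
- $\mathcal P'\subseteq\mathcal E^{\uparrow}(l(s))$, on which $\langle Z_e,V\rangle=-r$ and $\langle Z_e,\dot V\rangle=-\dot r$.

Consequently
$$0<\|\dot V\|^2=\dot r\Big(\sum_{e\in\mathcal P}\dot\lambda_e-\sum_{e\in\mathcal P'}\dot\lambda_e\Big).$$
So $\dot r\ne0$, and $\dot r<0$ implies $\mathcal P'\ne\emptyset$.

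Suppose $\dot r>0$ and put $\widetilde V=\dot V/\dot r$. Then $\langle Z_e,W_{\mathcal P}-\widetilde V\rangle\ge0$ for every active pair. On $\mathcal P$ this follows from feasibility of $W_{\mathcal P}$, and on $\mathcal P'$ from $\theta<1$. Since $\widetilde V$ is a nonnegative combination of these $Z_e$, we get $\langle\widetilde V,W_{\mathcal P}-\widetilde V\rangle\ge0$, and so $\|\widetilde V\|\le\|W_{\mathcal P}\|$. But $\widetilde V$ satisfies the constraints in $\mathcal P$. By uniqueness of the minimizer,
$$\dot r>0\quad\Longrightarrow\quad\dot V=\dot r\,W_{\mathcal P}.\tag{7}$$

*Step 2: if $l(s)=l$ on $(s_0,s_1)$, then $l(s_0)=l$.* By continuity, each sequence $i$ has a leading token of score $l_i$ at $s_0$. If $\mathcal E^{\uparrow}(l)$ is empty, we are done. Otherwise put
$$\psi(s)=\min_{e\in\mathcal E^{\uparrow}(l)}c_e(s).$$
It suffices to show $\psi(s_0)>0$, since then no better token leads at $s_0$.

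On $(s_0,s_1)$ we have $\psi>0$ and $\psi\ge r$. In a minimizing pair $e$, the token of score $l_i$ leads, so $\psi=-\langle Z_e,V\rangle$. Consider a regular time in this interval.

- If $\dot r>0$, then (7) gives $\dot\psi=-\dot r\langle Z_e,W_{\mathcal P}\rangle\le\theta\dot r$.
- If $\dot r<0$, then $\mathcal P'\neq\emptyset$. So $\psi=r$ and $\dot\psi=\dot r\le\theta\dot r$.

Thus $\psi-\theta r$ is nonincreasing on $[s_0,s_1)$. For $s\in(s_0,s_1)$,
$$\psi(s_0)\ge\psi(s_0)-\theta r(s_0)\ge\psi(s)-\theta r(s)\ge(1-\theta)\psi(s)>0 .$$

*Step 3: for every $s_0<1$, the vector $l(s)$ is constant on some interval $[s_0,s_0+\epsilon)$.* First note that if this property holds at every point of an interval, then each $l_i$ is nondecreasing there. Indeed, for $s<s'$ the set $\{x\in[s,s']:l_i(x)\ge l_i(s)\}$ is closed, and its maximum cannot be less than $s'$.

We use induction on the size of $\mathcal E_0(s_0)$, where $\mathcal E_0(s)=\{e:c_e(s)=0\}$. If this set is empty, the leading tokens of each sequence share one score, and continuity gives the claim.

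Otherwise choose $\epsilon$ so that no pair outside $\mathcal E_0(s_0)$ is active on $[s_0,s_0+\epsilon]$, and let $s\in(s_0,s_0+\epsilon)$. Then $\mathcal E_0(s)\subseteq\mathcal E_0(s_0)$. The increment $V(s)-V(s_0)$ has norm at least $\nu(s-s_0)$ and lies in the span of $\{Z_e:e\in\mathcal E_0(s_0)\}$. So one of these pairs has
$$\langle Z_e,V(s)\rangle=\langle Z_e,V(s)-V(s_0)\rangle\ne0,$$
and the inclusion is strict. By the induction hypothesis, each $l_i$ is nondecreasing on $(s_0,s_0+\epsilon)$. It takes finitely many values, so $l(s)$ is constant on some $(s_0,s_0+\epsilon')$. Step 2 completes the induction.

*Step 4: conclusion.* At $V(0)=0$ every token leads. The $l_i$ are nondecreasing, so the optimal tokens lead at all times. At a regular time, the active pairs therefore lie in $\mathcal E_{\rm opt}$, and $\langle\dot V,V\rangle=r=m(V)$. By (5),
$$\tfrac12\tfrac{d}{ds}\|V-sG\|^2=m(V)-\langle G,V\rangle-s\langle\dot V-G,G\rangle\le0 .$$
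Hence $V(s)=sG$. ∎

**Lemma 3 (Tracking).** For each $\epsilon>0$ there is a $C_\epsilon$, depending only on $\epsilon$ and the data, such that every $Q$-run with $S_t\ge C_\epsilon Q$ satisfies $\|V_t-S_tG\|\le\epsilon S_t$.

*Proof.* Otherwise there is a sequence of runs with $Q/S\to0$ and $\|V_t-SG\|>\epsilon S$, where $S=S_t\to\infty$. For each run, define $\lambda_e$ on $[0,1]$ by linear interpolation of
$$\lambda_e(S_k/S)=S^{-1}\sum_{j<k}s_jp_{j,e}.$$
These functions are nondecreasing and sum to $s$. By Arzelà–Ascoli, a subsequence converges uniformly. Since $\|V_0\|/S$ and the mesh tend to $0$, the interpolated iterates $V_k/S$ converge uniformly to $V(s)=\sum_e\lambda_e(s)Z_e$, where $\lambda_e$ now denotes the limit.

Suppose $c_e(V(s))>r(V(s))$. For some $\zeta>0$, all steps meeting a fixed neighborhood of $s$ eventually satisfy $c_e(V_k)-r(V_k)\ge\zeta S$. On these steps $p_{k,e}\le\exp(Q-\zeta S)\to0$, so the limit $\lambda_e$ is constant near $s$. Lemma 2 gives $V(1)=G$, a contradiction. ∎

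**Lemma 4 (A cone around $G$).** There are $\epsilon\in(0,\|G\|/4]$ and $\kappa>0$ such that, whenever $\sigma>0$ and $\|W-\sigma G\|\le2\epsilon\sigma$:

(i) each optimal token leads by at least $\kappa\sigma$, so that $c_e(W)=\langle Z_e,W\rangle$ for $e\in\mathcal A$;

(ii) $c_e(W)\ge r(W)+\kappa\sigma$ for $e\notin\mathcal A$.

*Proof.* At $W_{\rm mm}$ the optimal tokens lead by at least $1$. The pairs in $\mathcal A$ have cost $1$, the other pairs in $\mathcal E_{\rm opt}$ have larger cost, and all remaining pairs have cost at least $2$. Continuity and homogeneity give the claim. ∎

For $e\in\mathcal A$ put $Y_e=Z_e-G$. Then $Y_e\perp G$ and $\|Y_e\|\le R$. Let $\mathcal A_0$ consist of those $e$ that have $\pi_e>0$ in some relation $\sum_{\mathcal A}\pi_eY_e=0$ with $\pi\ge0$. Put $\mathcal A_1=\mathcal A\setminus\mathcal A_0$. The set $\mathcal A_0$ is nonempty, and $\mathcal A_1$ is empty exactly when $\chi=0$.

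Every element of the cone
$$\mathcal K=\{U:\langle Y_e,U\rangle\ge0\text{ for all }e\in\mathcal A\}$$
is orthogonal to $Y_e$ for $e\in\mathcal A_0$. For $e\in\mathcal A_1$, the matrix $-Y_e$ is not a nonnegative combination of the $Y_{e'}$. By Farkas' lemma, some element of $\mathcal K$ then has positive inner product with $Y_e$. Summing these elements, scaling, and projecting onto $\operatorname{span}(Y_e)$ gives a matrix $J$ with
$$J\perp G,\qquad\langle Y_e,J\rangle=0\ \text{ on }\mathcal A_0,\qquad\langle Y_e,J\rangle\ge1\ \text{ on }\mathcal A_1.\tag{8}$$
We take $J=0$ when $\chi=0$.

**Lemma 5 (Residual).** Every $Q$-run satisfies
$$\|V_t-S_tG\|\le C\big(Q+\chi\log(1+S_t)\big).$$
If $\chi=1$ and $S_t\to\infty$, then $\langle J,V_t\rangle=\Omega(\log S_t)$.

*Proof. Step 1: discarding the pairs outside $\mathcal A$.* Take $\epsilon,\kappa$ from Lemma 4. Choose $C_1\ge\max(1,C_\epsilon,2/\kappa)$ with $N\exp(-\kappa C_1/2)\le1/2$. Let $t_0$ be the first time with $S_{t_0}\ge C_1Q$. Up to that time $S_t\le(C_1+1)Q$, and the upper bound is immediate.

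For $k\ge t_0$ and $e\notin\mathcal A$, Lemmas 3 and 4 give
$$p_{k,e}\le\exp(Q-\kappa S_k)\le\exp(-\kappa S_k/2).$$
Hence $p_k(\mathcal A)\ge1/2$. Since $S_{k+1}\le2S_k$, we also have
$$\sum_{k\ge t_0}s_k\exp(-\kappa S_k/2)\le\int_0^\infty\exp(-\kappa x/4)\,dx=4/\kappa.$$
Therefore the matrix $U_t=\sum_{t_0\le k<t}s_k\sum_{e\in\mathcal A}p_{k,e}Y_e$ satisfies
$$\|V_t-S_tG-U_t\|\le CQ.\tag{9}$$

Put $F(U)=\max_{e\in\mathcal A}(-\langle Y_e,U\rangle)$, which is nonnegative because $0\in\operatorname{conv}(Y_e)$. For $e\in\mathcal A$, Lemma 4 gives $c_e(V_k)-r(V_k)=\langle Y_e,V_k\rangle+F(V_k)$. Using $Y_e\perp G$ and (9),
$$|\log p_{k,e}+\langle Y_e,U_k\rangle+F(U_k)|\le CQ\qquad(e\in\mathcal A,\ k\ge t_0).\tag{10}$$

*Step 2: $U_k$ stays near $\mathcal K$.* Let $d_k=\operatorname{dist}(U_k,\mathcal K)$. Hoffman's (1952) theorem states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. So $c\,d_k\le F(U_k)\le Rd_k$ for some $c>0$ depending only on the data.

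By (10), the entropy bound and $p_k(\mathcal A)\ge1/2$,
$$\sum_{e\in\mathcal A}p_{k,e}\langle Y_e,U_k\rangle\le CQ-F(U_k)/2.$$
Compare $U_{k+1}$ with the point of $\mathcal K$ nearest to $U_k$. That point has nonnegative inner product with every $Y_e$, so
$$d_{k+1}^2\le d_k^2+2s_k\sum_{e\in\mathcal A}p_{k,e}\langle Y_e,U_k\rangle+s_k^2R^2\le d_k^2+s_k(CQ-c\,d_k).$$
Thus $d_k$ cannot increase when it exceeds $CQ/c$. It starts at $0$ and changes by at most $RQ$ per step. Hence $d_k\le CQ$ and $F(U_k)\le CQ$ for all $k\ge t_0$.

Let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}\{Y_e:e\in\mathcal A_0\}$. Its range contains $\mathcal K$, so $\|U_k-\Pi U_k\|\le CQ$. If $\chi=0$, then $\Pi U_k=0$ and the proof is complete.

*Step 3: the degenerate directions.* Let $\chi=1$ and $\Xi_t=\sum_{t_0\le k<t}s_kp_k(\mathcal A_1)$. Then
$$\|\Pi U_t\|\le R\,\Xi_t,\qquad\langle J,\Pi U_t\rangle=\langle J,U_t\rangle\ge\Xi_t.$$
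By Step 2, (10) becomes
$$|\log p_{k,e}+\langle Y_e,\Pi U_k\rangle|\le CQ.\tag{11}$$
Expand $\|\Pi U_{k+1}\|^2$ and sum over $k$. Applying (11) and then Jensen's inequality gives, for $t>t_0$,
$$\frac{\Xi_t^2}{\|J\|^2}\le\|\Pi U_t\|^2\le CQ\,\Xi_t+2\sum_{t_0\le k<t}\ \sum_{e\in\mathcal A_1}s_kp_{k,e}\log\frac1{p_{k,e}}\le\Xi_t\Big(CQ+2\log\frac{NS_t}{\Xi_t}\Big).$$
So either $\Xi_t\le1$ or $\Xi_t\le C(Q+\log(1+S_t))$. With (9) this proves the upper bound.

For the lower bound, (11) gives $p_k(\mathcal A_1)\ge\exp(-CQ-R^2\Xi_t)$ for $t_0\le k<t$. Summing with weights $s_k$,
$$\exp\big((1+R^2)\Xi_t\big)\ge\Xi_t\exp(R^2\Xi_t)\ge\exp(-CQ)(S_t-S_{t_0}).$$
Finally, $\langle J,V_t\rangle\ge\Xi_t-CQ$ by (8) and (9). ∎

### A.3 Proof of Theorem 1

Put $V_t=W_t+\frac\beta{1-\beta}(W_t-W_{t-1})$. Then (2) reads
$$V_{t+1}=V_t+s_t\,g(W_t),\qquad s_t=\frac{\eta_t}{(1-\beta)\|g(W_t)\|},$$
so $H_t/R\le S_t\le H_t/\nu$. By induction $\|W_t-W_{t-1}\|\le\eta/(1-\beta)$, and hence $\|V_t-W_t\|\le\eta(1-\beta)^{-2}$.

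By (4) and the Lipschitz property of the costs, $(V_t)$ is a $Q$-run with
$$Q=C\big(1+\|W_0\|+\eta(1-\beta)^{-2}\big).$$
Lemma 5 and (6) give the upper bound.

Now let $\chi=1$ and $H_t\to\infty$. Since $J\perp W_{\rm mm}$,
$$\operatorname{err}(W_t)\ge\frac{\langle J,W_t\rangle}{\|J\|\,\|W_t\|}.$$
The numerator is $\Omega(\log H_t)$ by Lemma 5, and the denominator is $O(H_t)$. ∎

### A.4 Proofs of Lemma 1 and Theorem 2

Here the scores are equal, so $\mathcal E=\mathcal E_{\rm opt}$. Suppose $\delta<\infty$. For $\lambda\ge0$ and $u_i=D_i\sum_\tau\lambda_{i\tau}$, the definition of $\delta$ gives
$$\Big\langle Z_{j\tau'},\sum_{i,\tau}\lambda_{i\tau}Z_{i\tau}\Big\rangle\ge u_j-\delta\max_iu_i.\tag{12}$$

*Proof of Lemma 1.* (a) Choosing $\lambda$ with all $u_i=1$ in (12) proves Assumption 1. Now apply (12) to the KKT expansion of a nonzero $W_{\mathcal P}$, at a tight constraint of a sequence that maximizes $u_i$. This gives $\max_iu_i\le1/(1-\delta)$. A second application gives $\langle Z_e,W_{\mathcal P}\rangle\ge-\delta/(1-\delta)$ for all $e$.

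(b) We have
$$\langle Z_{i\tau},Z_{j\tau'}\rangle=\langle x_{i1},x_{j1}\rangle\,\langle x_{i,\mathrm{opt}_i}-x_{i\tau},\,x_{j,\mathrm{opt}_j}-x_{j\tau'}\rangle.$$
Therefore $D_i\ge(1-3\mu)\|x_{i1}\|^2\|x_{i,\mathrm{opt}_i}\|^2$ and, for $i\ne j$, $K_{ij}\le4\mu^2B_0^4$. So $\delta\le4n\mu^2/(1-3\mu)\le2/5$.

(c) The bound on $D_i$ is unchanged. For $i\ne j$, the first factor above divided by $\|x_{i1}\|^2$ lies in $[-\mu,\rho]$. The second divided by $\|x_{i,\mathrm{opt}_i}\|^2$ lies in $[-4\mu,\rho+3\mu]$. Hence $\delta\le4(n-1)\mu\rho/(1-3\mu)\le2/5$. ∎

*Proof of Theorem 2.* Write $W_{k+1}=W_k+s_kg_k$, where $g_k=g(W_k)$ and $s_k=\eta/\|g_k\|\ge\eta/R$. Let $p_k(i)$ be the total weight in $p(W_k)$ of the pairs of sequence $i$, and put $m_i(W)=\min_\tau\langle Z_{i\tau},W\rangle$.

The cheapest pair of sequence $i$ has cost $|m_i|$. So $r\le|m|$, and (4) gives
$$p_k(i)\le T\exp\big(L_0-m_i(W_k)+|m(W_k)|\big).\tag{13}$$
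Set
$$M_0=R(\|W_0\|+\eta),\qquad\zeta=\tfrac12-\delta,\qquad L_1=L_0+\log(TA/\zeta),$$
so that $M_*=(5M_0+L_1)/(2\zeta)$.

*Step 1: $m(W_k)\ge-M_*$ for all $k$.* It suffices to bound $M=-m(W_t)$ at a time $t$ when $M>0$ and $m(W_k)\ge-M$ for all $k\le t$. Let $t'$ be the smallest index such that $m(W_k)<0$ for all $t'\le k\le t$. Then $m(W_{t'})\ge-M_0$, and $|m(W_k)|\le M$ on this range.

Put $u_j(k)=D_j\sum_{t'\le k'<k}s_{k'}p_{k'}(j)$, and let $i$ attain $\bar u=\max_ju_j(t)$. By (12),
$$m_j(W_k)\ge-M_0+u_j(k)-\delta\bar u\qquad(j\in[n],\ t'\le k\le t).\tag{14}$$
In particular $M\le M_0+\delta\bar u$.

Let $u^\circ=M+M_0+\delta\bar u+L_1$, and split the steps $t'\le k<t$ into two groups.

- *Steps with $u_i(k)<u^\circ$.* Applying (12) to a single step shows that it raises $u_i$ by at most $R\eta/(1-\delta)\le2M_0$. These steps therefore contribute at most $u^\circ+2M_0$ to $\bar u$.
- *Steps with $u_i(k)\ge u^\circ$.* Here (13) and (14) give $p_k(i)\le\zeta/A$. Since $\sum_{t'\le k<t}s_k=\sum_ju_j(t)/D_j\le\bar u\sum_jD_j^{-1}$, these steps contribute at most $\zeta\bar u$.

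Adding the two contributions gives $\bar u\le4M_0+L_1+(2\delta+\zeta)\bar u$, that is, $\bar u\le(4M_0+L_1)/\zeta$. Hence $M\le M_0+\bar u/2\le M_*$.

*Step 2: the rate.* By (4) and the entropy bound,
$$\langle W_k,g_k\rangle\le\sum_ep_e(W_k)c_e(W_k)\le r(W_k)+2L_0\le m(W_k)+2M_*+2L_0.$$
Put $U_k=W_k-S_kG$. Then (5) gives
$$\langle U_k,g_k-G\rangle\le2M_*+2L_0,\qquad s_k^2\|g_k-G\|^2\le\eta^2\le s_kR\eta.$$
Since $L_0\le M_*$ and $R\eta\le M_*$, we get $\|U_{k+1}\|^2\le\|U_k\|^2+9M_*s_k$. So $\|U_t\|\le\|W_0\|+3\sqrt{M_*S_t}$. The theorem follows from (6) and $S_t\ge\eta t/R$. ∎

### A.5 Proof of Theorem 3

(a) Masking only removes pairs and level vectors, so Assumptions 1 and 2 are inherited. Each sequence that keeps a pair has a unique best token. The proof of Theorem 1 never uses that the query is one of the attended tokens or that the sequences have equal length, so it applies.

(b) Choose $l$, $\mathcal P\subseteq\mathcal E^{\downarrow}(l)$ and $e^*=(j,a^*,b^*)\in\mathcal E^{\uparrow}(l)$ with $\langle Z_{e^*},W_{\mathcal P}\rangle<-1$. In each sequence select a token of score $l_i$, taking $b^*$ in sequence $j$. By the condition on repeated scores, the better token of every pair in $\mathcal P$ is the selected one. Keep only the selected tokens, the tokens occurring in $\mathcal P$, and $a^*$. In this masked version, $a^*$ is the optimal token of sequence $j$.

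Let $\mathcal A'\subseteq\mathcal P$ be the constraints that are tight at $W_{\mathcal P}$, and put $G'=W_{\mathcal P}/\|W_{\mathcal P}\|^2$. At $W_{\mathcal P}$ the selected tokens lead by at least $1$. The pairs in $\mathcal A'$ have cost $1$, and every other pair, including $e^*$, has larger cost. So Lemma 4 holds with $G'$, $\mathcal A'$ and the selected tokens, for some $\epsilon,\kappa>0$.

Define $V_k$ as in A.3. For some $Q\ge1$ independent of $W_0$,
$$s_k\le Q,\qquad c_e(V_k)-r(V_k)\le Q-\log p_{k,e}.\tag{15}$$
Suppose $U=V_k-\sigma G'$ has norm less than $\epsilon\sigma$.

- For $e\in\mathcal A'$, we have $\langle U,Z_e-G'\rangle=\langle V_k,Z_e-G'\rangle\le c_e(V_k)-r(V_k)$.
- For $e\notin\mathcal A'$, we have $\langle U,Z_e-G'\rangle\le2R\epsilon\sigma\le(2R\epsilon/\kappa)\big(c_e(V_k)-r(V_k)\big)$.

By (15) and the entropy bound, there is a constant $C_2$ with
$$\|V_{k+1}-(\sigma+s_k)G'\|^2\le\|U\|^2+C_2Qs_k.$$
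The right side is less than $\epsilon^2(\sigma+s_k)^2$ when $\sigma>C_2Q/\epsilon^2$. The nonempty open set
$$\mathcal T=\{V:\|V-\sigma G'\|<\epsilon\sigma\text{ for some }\sigma>C_2Q/\epsilon^2\}$$
is therefore invariant, and $\sigma\to\infty$ along a run inside it. Since $W_k-V_k$ is bounded, $a^*$ eventually trails $b^*$ at $W_k$. So $\operatorname{err}(W_k)\not\to0$ whenever $W_0=V_0\in\mathcal T$.

(c) With equal scores, $l_j$ is the lowest score of sequence $j$. That masked sequence is then $\{a^*,b^*\}$, and its only pair is $e^*$. Multiply $\ell_j$ by $\omega\in(0,1]$.

When $V_k\in\mathcal T$, the least cost at $V_k$ is attained by some $e'\in\mathcal A'$, whose weight is not multiplied by $\omega$. The bound $p_{k,e}\le w_e(W_k)/w_{e'}(W_k)$ then gives (15) with $Q$ independent of $\omega$. So a single set $\mathcal T$ traps the runs for all $\omega$.

The run with $\omega=0$ is the run on the version in which $a^*$ is masked as well. The max-margin solution of that version is $W_{\mathcal P}$. If this run does not converge in direction to $W_{\mathcal P}$, that version is the required example.

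If it does converge, then $V_k\in\mathcal T$ for some $k$, because $\|V_k-V_0\|\ge\nu S_k\to\infty$. The gradient never vanishes, so $V_k$ is continuous in $\omega\in[0,1]$. Hence $V_k\in\mathcal T$ for small $\omega>0$, and that run is trapped. ∎

### A.6 Proof of Proposition 1

(a) Let $\varepsilon=(\eta t)^{-1/2}$ and take
$$y=1,\qquad u_*=x_1=(1,0)^\top,\qquad x_2=0,\qquad x_3=(0,-\varepsilon)^\top.$$
Identify $vx_1^\top$ with $v$. The two pair matrices are $(1,0)$ and $(1,\varepsilon)$. So $W_{\rm mm}=(1,0)$, both constraints are tight, and $\chi=1$.

The iterates have the form $W_k=(S_k,\varepsilon\Xi_k)$, with $0\le\Xi_k\le S_k\le\eta k$. For $k<t$, the second pair has weight $1/(1+\exp(\varepsilon^2\Xi_k))\ge1/4$. Hence $\Xi_t\ge S_t/4$, and the second coordinate of $\overline W_t$ is at least $\varepsilon/(4\sqrt2)\ge\varepsilon/6$.

(b) Let $\mu=3/\sqrt{n-1}$, and let $v_1,\dots,v_n,v_1',\dots,v_n'$ be orthonormal. For $i<n$ take the tokens $(v_i+\mu v_n,\ v_i')$ with $\mathrm{opt}_i=1$. For $i=n$ take $(v_n,v_n')$ with $\mathrm{opt}_n=2$. The tokens are linearly independent. So some $u_*$ gives score $1$ to the optimal tokens and $0$ to the others, and Assumption 1 holds.

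For distinct $i,j<n$, the pair matrices satisfy
$$\|Z_i\|^2=2+3\mu^2+\mu^4,\quad\langle Z_i,Z_j\rangle=\mu^4,\quad\langle Z_i,Z_n\rangle=-\mu^2,\quad\|Z_n\|^2=2.$$
Consider the convex cone
$$\mathcal C=\{W:\ 0\le\langle Z_1,W\rangle=\dots=\langle Z_{n-1},W\rangle\le-\langle Z_n,W\rangle\}.$$
For $W\in\mathcal C$, equation (1) shows that $-\nabla\widehat L(W)$ is a positive multiple of $\sum_{i<n}Z_i+\omega Z_n$, with $0<\omega\le\exp(1)$. The inner product of this matrix with $Z_i$, $i<n$, is $2+(12-\omega)\mu^2\in[2,3.08]$. Its inner product with $Z_n$ is $2\omega-9\le-3.5$. So $-\nabla\widehat L(W)\in\mathcal C$.

Each $W_t$ is a nonnegative combination of earlier negative gradients. By induction $W_t\in\mathcal C$, and so $\langle Z_n,W_t\rangle\le0$. ∎

## B Training with Nesterov Momentum

### B.1 Preliminaries

Here constants may also depend on $\alpha$, $\eta$ and $W_0$. Put
$$\tau_t=\frac{\alpha}{t+\alpha},\qquad s_t=\frac\eta{\tau_t},\qquad V_t=W_t+\frac{t-1}\alpha(W_t-W_{t-1}).$$
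Direct substitution in (3) gives
$$\widehat W_t=(1-\tau_t)W_t+\tau_tV_t,\qquad V_{t+1}=V_t+s_tg(\widehat W_t),\qquad W_{t+1}=(1-\tau_t)W_t+\tau_tV_{t+1}.\tag{16}$$
For $\alpha\ge1$ we have $S_t\ge\eta t(t+\alpha)/(2\alpha)$ and $S_t=O(t^2)$. Induction in (3) gives $\|W_t-W_{t-1}\|\le\eta R(t+\alpha)/\alpha$. Hence, for all $k\le t$,
$$\|V_k-\widehat W_k\|\le\|V_k-W_k\|\le2RS_t/\alpha.\tag{17}$$

### B.2 Proof of Theorem 4

*Step 1: entering the cone.* Take $\epsilon,\kappa$ from Lemma 4, and put $\alpha_0=\max(2,\,8R^2C_\epsilon,\,2R/\epsilon)$. By (4) and (17), the sequence $V_0,\dots,V_t$ is a $Q$-run with $Q=8R^2S_t/\alpha+O(t)$. Since $\alpha>\alpha_0$, Lemma 3 applies for all large $t$.

So there is a $t_1\ge1$ such that, for $t\ge t_1$, both $W_t$ and $\widehat W_t$ lie within $2\epsilon S_t$ of $S_tG$. In particular,
$$\langle W_t,\overline G\rangle\ge\|G\|S_t/2.\tag{18}$$

*Step 2: a convex surrogate.* For $e=(i,\mathrm{opt}_i,b)\in\mathcal A$ put $\omega_e=|\ell_i'(\gamma_{i,\mathrm{opt}_i})|(\gamma_{i,\mathrm{opt}_i}-\gamma_{ib})$. Define
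$$f(W)=\log\sum_{e\in\mathcal A}\omega_e\exp(-\langle Y_e,W\rangle).$$
This function is convex, $R$-Lipschitz, $R^2$-smooth, and constant along $G$.

By (1), Lemma 4(i) and the Lipschitz property of $\ell_i'$, each $e\in\mathcal A$ has
$$n\,w_e(\widehat W_t)=\omega_e\exp(-\langle Z_e,\widehat W_t\rangle)\big(1+O(\exp(-\kappa S_t))\big).$$
By (4) and Lemma 4(ii), the other pairs have $p_e=O(\exp(-\kappa S_t))$. Therefore
$$g(\widehat W_t)=G-\nabla f(\widehat W_t)+\xi_t,\qquad\|\xi_t\|\le C\exp(-\kappa S_t).\tag{19}$$

Define $f_0$ like $f$, with the sum restricted to $\mathcal A_0$. Some strictly positive combination of $\{Y_e\}_{e\in\mathcal A_0}$ vanishes. So $f_0$ is coercive on their span and has a minimizer $U_*$. Rescale all the $\omega_e$ by a common factor so that $f_0(U_*)=0$, which does not affect (19). By (8),
$$f\ge0,\qquad f(U_*+zJ)\le C\exp(-z)\quad(z\ge0).\tag{20}$$

*Step 3: the potential.* A prime denotes projection onto $G^\perp$. Fix $U$ and $t\ge t_1$, and abbreviate $\tau=\tau_t$ and $q=\nabla f(\widehat W_t)$. Put $W^+=\widehat W_t'-\eta q$ and $V^+=V_t'-s_tq$. Smoothness, convexity with (16), and expansion of the square give, respectively,
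$$f(W^+)\le f(\widehat W_t)-\tfrac\eta2\|q\|^2,$$
$$f(\widehat W_t)\le(1-\tau)f(W_t)+\tau f(U)+\tau\langle q,V_t'-U\rangle,$$
$$\tfrac12\|V^+-U\|^2=\tfrac12\|V_t'-U\|^2-s_t\langle q,V_t'-U\rangle+\tfrac12s_t^2\|q\|^2.$$
Multiply the first two by $\eta/\tau^2$ and add the third:
$$\frac\eta{\tau^2}f(W^+)+\tfrac12\|V^+-U\|^2\le\frac{\eta(1-\tau)}{\tau^2}f(W_t)+\tfrac12\|V_t'-U\|^2+s_tf(U).$$

Since $\alpha\ge2$, we have $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. By (19), $W_{t+1}'=W^++\eta\xi_t'$ and $V_{t+1}'=V^++s_t\xi_t'$. Also $\|V_{t+1}\|=O(t^2)$. Hence the potential
$$E_t=\eta\tau_{t-1}^{-2}f(W_t)+\tfrac12\|V_t'-U\|^2$$
satisfies
$$E_{t+1}\le E_t+s_tf(U)+Ct^3(1+\|U\|)\|\xi_t\|.$$
The series $\sum_tt^3\|\xi_t\|$ converges. Summing from $t_1$ gives, with $C$ independent of $U$ and $t$,
$$\tfrac12\|V_t'-U\|^2\le C(1+\|U\|^2)+S_tf(U).$$

Choose $U=U_*+\log(1+S_t)J$. By (20), $\|V_t'\|=O(1+\chi\log t)$. By (16), $W_t$ is a convex combination of $V_0,\dots,V_t$, so $\|W_t'\|=O(1+\chi\log t)$ as well. Apply (6) with $S=\langle W_t,G\rangle/\|G\|^2$, which is at least $S_t/2$ by (18). This gives
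$$\operatorname{err}(W_t)\le\frac{4\Lambda\|W_t'\|}{S_t}=O\Big(\frac{1+\chi\log t}{t^2}\Big).\qquad∎$$
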